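# Clustered centers for KL quantization: quasi-polynomial time is necessary and sufficient in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Merging the outputs of a discrete channel into $k$ symbols with the least loss of mutual information is a clustering problem for the Kullback–Leibler (KL) divergence. Its Euclidean counterpart, $k$-means, has a polynomial-time approximation scheme in every fixed dimension. We show that the KL problem behaves differently. For every fixed input alphabet size $d$, a $(1+\varepsilon)$-approximation with at most $k$ clusters can be found in quasi-polynomial time, for arbitrary $k$ and arbitrary probabilities. Under the Exponential Time Hypothesis, time $\exp((\log N)^{\Omega(d)})$ is necessary on inputs of length $N$, so no polynomial-time scheme exists once $d$ is a large enough constant. The analysis groups the centers of two solutions by Hellinger distance and replaces each group by one vector that dominates it.

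**Keywords:** channel quantization, KL-barycenter, clustering, approximation schemes.

## 1 Introduction

Clustering probability distributions around their KL-barycenters is a basic operation in channel quantization, polar code construction and text classification. In channel quantization, the dimension $d$ is the size of the input alphabet. It is usually small, while the numbers of points and clusters are large.

For $d=2$ the problem is solvable exactly in polynomial time [14]. When $d$ is part of the input it is APX-hard [7]. For $k$-means, the intermediate regime is understood: every fixed dimension admits a polynomial-time approximation scheme (PTAS) [9, 10]. Those proofs use the triangle inequality, which the KL divergence violates by an unbounded factor near the boundary of the simplex. To our knowledge, the following question has remained open.

> *Q1: For a fixed input alphabet and arbitrary $k$, can the minimum information loss be approximated within $1+\varepsilon$? Does polynomial time suffice, as it does for $k$-means?*

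We show that quasi-polynomial time is the right order. Theorem 5.4 gives a deterministic scheme with running time
$$\exp\big(O_d((\varepsilon^{-1}\log N)^{30d^2})\big)$$
on inputs of $N$ bits. Theorem 4.4 shows that, under the Exponential Time Hypothesis (ETH), the exponent of $\log N$ must grow at least linearly with $d$.

Our question is motivated by the clustered KL-barycenter design of Weissmann et al. [16]. To evaluate many policies by importance sampling, they group the policies by Hellinger distance and use one distribution per group that dominates its members up to a bounded factor. Our analysis has a similar step for the *centers* of two competing solutions. Domination combined with Hellinger proximity gives a one-sided triangle inequality, and this is enough to cut an instance into independent parts.

**Outline.** Section 2 states the problem and the algorithm, and Section 3 discusses earlier work. Section 4 treats the replacement of individual centers and gives the lower bound. Section 5 analyzes the algorithm. Proofs are in the appendices.

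## 2 Formalization of the problem and approach

**KL quantization.** The input consists of $n$ distinct probability vectors $x\in[0,1]^d$, weights $w_x>0$ and an integer $k\le n$. All numbers are rational and have total length $N$. Put
$$D(x,c)=\sum_{a=1}^d\phi(x_a,c_a),\qquad \phi(u,v)=u\log\frac uv-u+v,$$
with $\phi(0,v)=v$, and $\phi(u,0)=\infty$ for $u>0$. On probability vectors, $D$ is the KL divergence.

A cluster $A$ costs $\min_{c\ge0}\sum_{x\in A}w_xD(x,c)$. Differentiating shows that the minimizer is the weighted mean of $A$, its KL-barycenter. We seek a partition into at most $k$ clusters of least total cost $\mathrm{OPT}$. If $w$ is the output distribution of a channel and the vectors $x$ are the posteriors of its input, this cost equals the mutual information lost by merging outputs.

**Center design.** Equivalently, one may choose $k$ nonnegative vectors as centers and send every point to its best center. The centers need not be normalized. We measure distances by
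$$\rho(x,y)=\max_a|\sqrt{x_a}-\sqrt{y_a}|,$$
which is comparable to the Hellinger distance for fixed $d$. The closed ball $B(y,s)\subseteq[0,1]^d$ is a box. From $\log t\le t-1$ we get $\phi(u,v)\ge(\sqrt u-\sqrt v)^2$, and hence
$$\rho(x,c)^2\le D(x,c).\tag{1}$$

From now on, implied constants depend only on $d$. We assume $1/N\le\varepsilon\le1$, since for smaller $\varepsilon$ exhaustive search meets our time bound.

**Lemma 2.1.** *One can compute in polynomial time a set $\Gamma\subset[0,1]$ containing $1$ and all input coordinates, such that some set of at most $k$ centers in $\mathcal C=\Gamma^d$ costs at most $(1+\varepsilon/3)\mathrm{OPT}$. Distinct elements of $\Gamma\cup\{0\}$ differ by at least $2^{-b}$, where $b=N^{O(1)}$.*

The algorithm takes all its centers from $\mathcal C$, which is closed under coordinatewise maxima.

**Recursion with free centers.** A *subproblem* $(X,F,k)$ consists of a set $X$ of input points, a set $F\subseteq\mathcal C$ of free centers, and a budget $k$. A *solution* is a set $S\subseteq\mathcal C$ with $|S|\le k$, and
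$$\mathrm{cost}(S)=\sum_{x\in X}w_x\min_{c\in S\cup F}D(x,c).$$
The least cost is $\mathrm{opt}(X,F,k)$, abbreviated to $\mathrm{opt}_k$ when $X$ and $F$ are fixed.

Let $\delta=c_d\,\varepsilon/\log N$ for a sufficiently small $c_d>0$, and let $\zeta=\delta^{-27d^2}$. Given a solution $\mathcal L$, write $\ell(x)\in\mathcal L\cup F$ for the center serving $x$. A *split* is a tuple $(X_1,X_2,Z,k_1,k_2)$ with the following properties.

- $Z\subseteq\mathcal C$, $|Z|\le\zeta$ and $k_1+k_2+|Z|\le k$.
- $X_1=\{x\in X:\pi(x)\in U\}$ and $X_2=X\setminus X_1$. Here $U$ is a union of at most $\zeta$ balls centered in $\mathcal C$. For some threshold $\tau$, the map $\pi$ sends $x$ to $\ell(x)$ if $\rho(x,\ell(x))\le\tau$, and fixes $x$ otherwise.
- Each part contains at least $9^{-d}|X|/2$ points.

Only polynomially many radii and thresholds give different partitions, so all splits can be listed in time $N^{O(\zeta)}$.

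> **Algorithm 1: Quantize$(X,F,k)$**
>
> 1. If $k=0$ or $|X|\le2\cdot9^d$, solve the subproblem by enumeration.
> 2. Set $\mathcal L=\{(1,\dots,1)\}$.
> 3. Repeat $N^{O(1)}$ times: for every split, compute $S_i=\mathrm{Quantize}(X_i,F\cup Z,k_i)$ for $i=1,2$. Replace $\mathcal L$ by the cheapest among $\mathcal L$ and the sets $S_1\cup S_2\cup Z$.
> 4. Return $\mathcal L$.

## 3 Related Work

**Clustering with the KL divergence.** For unit weights, Chaudhuri and McGregor [5] obtain an $O(\log n)$-approximation through the Hellinger distance. NP-hardness is due to Ackermann, Blömer and Scholz [1]. The APX-hardness proof of Cicalese and Laber [7] uses one dimension per graph vertex. The scheme of Ackermann, Blömer and Sohler [2] takes time exponential in $k$ and needs probabilities bounded away from zero. For fixed $d$, greedy merging loses $O(k^{-2/(d-1)})$ [13]. That bound does not compare the loss with the optimum for the given channel.

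**Geometric approximation schemes.** We borrow several devices from the metric literature. Deleting centers to pay for a boundary comes from Cohen-Addad, Klein and Mathieu [9]. Repairing a cut with a known solution, and iterating, comes from Cohen-Addad, Feldmann and Saulpic [8]. Recursion on guessed separators follows Adamaszek and Wiese [3], with a smallest-ball separator as in [11]. Lemma 2.1 is an analogue of Matoušek's candidate centers [15]. Geometric encodings of vertex cover, which our lower bound also uses, appear in [4].

The new difficulty is that closing a center can be arbitrarily expensive even when another center is very near.

## 4 Replacing individual centers

### 4.1 Upper bounds for dominating centers

A center may be replaced by a nearby one provided that no coordinate decreases.

**Lemma 4.1.** *If $c\le g$ coordinatewise and $0<\theta\le1$, then for every $x$,*
$$D(x,g)\le(1+\theta)D(x,c)+\frac{6d}{\theta}\rho(c,g)^2.$$

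Decreasing a coordinate is more delicate. However, for a very small coordinate only the relative accuracy of its logarithm matters. A few centers therefore describe how a ball interacts with the rest of the space.

**Lemma 4.2.** *Let $Q=B(y,s)$ with $0<s\le4$, let $S\subseteq\mathcal C$, and let $0<\eta\le\delta$. There is a set of $O(\eta^{-2d})$ representatives in $S$ with the following property. If $c\in S$ and at least one of $x,c$ lies in $Q$, then some representative $z$ satisfies*
$$D(x,z)\le D(x,c)+\eta\big(D(x,c)+s^2\big).$$

### 4.2 Lower bound

The polylogarithmic variety of centers allowed by Lemma 4.2 is enough to encode a hard problem.

**Example 4.3.** Consider a heavy point $H$, a middle point $M$ and a light point $L$ that must share two centers. Appendix B.3 chooses them so that $\{H\},\{M,L\}$ is almost free, $\{H,M\},\{L\}$ costs about $\log2$, and joining $H$ with $L$ is prohibitive. Only the second partition provides a center that can cheaply serve certain distant points. The triple thus acts as a vertex that can be bought for a cover.

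Recall that ETH [12] excludes algorithms for 3-SAT whose running time is subexponential in the number of variables.

**Theorem 4.4.** *Assume ETH. There are absolute constants $\varepsilon_0,c_0,d_0>0$ such that, for every fixed $d\ge d_0$, no algorithm finds a $(1+\varepsilon_0)$-approximation in time $\exp((\log N)^{c_0d})$. In particular, there is no PTAS in these dimensions.*

The proof is given in Appendix B.3.

## 5 Quantization using clustered centers

### 5.1 Clustering the centers of two solutions

Fix $X,F$ and two solutions $\mathcal O,\mathcal L$ of finite cost. Let $o(x)$ and $\ell(x)$ be the centers serving $x$, and put
$$t_x=D(x,o(x))+D(x,\ell(x)),\qquad r_x=\sqrt{t_x},\qquad\Theta=\sum_xw_xt_x.$$
By (1), both centers lie in $B(x,r_x)$. Call $x$ a *link* if neither center is in $F$. Every other point is served by $F$ at cost at most $t_x$.

Scan the links by increasing $r_x$. A link $x$ becomes a *leader* unless $o(x)$ or $\ell(x)$ lies in $B(e,32r_e)$ for an earlier leader $e$. The *group* of a leader $e$ consists of all centers of $\mathcal O\cup\mathcal L$ in that ball. Its *envelope* $g_e$ is their coordinatewise maximum, which also lies in the ball. Let $G$ be the set of envelopes.

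For distinct leaders $e,e'$, the construction gives
$$\rho(o(e),o(e')),\ \rho(\ell(e),\ell(e'))>31\min(r_e,r_{e'}).\tag{2}$$
The leaders therefore match centers of $\mathcal O$ with centers of $\mathcal L$. We call the unmatched centers *spare*.

By Lemma 4.1,
$$D(x,g_e)=O(t_x+t_e)\quad\text{if $o(x)$ or $\ell(x)$ belongs to the group of $e$}.\tag{3}$$
Each link $x$ has a leader $e(x)$, either itself or one that prevented its selection, with
$$r_{e(x)}\le r_x,\qquad\rho(x,e(x))\le33r_x,\qquad D(x,g_{e(x)})=O(t_x).\tag{4}$$
Consequently $\mathrm{cost}(G)\le C_1\Theta$ for a constant $C_1\ge1$.

Replacing $o(e)$ by $g_e$ may harm points with $r_x\ll r_e$, so one replacement can require others. Given a set of *eligible* links and a set $E_0$ of leaders, define the *closure* of $E_0$ as the smallest set $E\supseteq E_0$ such that
$$e\in E,\quad x\text{ eligible},\quad o(x)=o(e),\quad r_x<r_e/2\quad\Longrightarrow\quad e(x)\in E.$$

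**Lemma 5.1.** *Let $E$ be the closure of $E_0$.*

1. *If $x$ is eligible and $o(x)\in o(E)$, then some $e\in E$ has $r_e\le2r_x$, $\rho(x,e)\le33r_x$ and $D(x,g_e)=O(t_x)$.*
2. *Every $e\in E$ ends a chain $e_0,\dots,e_l=e$ with $e_0\in E_0$. For $h\ge1$, we have $e_h=e(x_h)$ for an eligible link $x_h$ with $o(x_h)=o(e_{h-1})$. For all $h$, we have $r_e\le r_{e_h}$ and $\rho(o(e_h),o(e))\le35r_{e_h}$.*

### 5.2 Clustered cost analysis

Our first step is an approximate convexity statement. If many centers can be removed at moderate cost, then a small fraction of them can be removed almost for free.

**Proposition 5.2.** *There is $m_0=O(\delta^{-2d-2})$, with $m_0\ge1$, such that for $m_0\le m\le k$,*
$$\mathrm{opt}_{k-\lceil\delta m/2\rceil}\le\mathrm{opt}_k+O(\delta)\,\mathrm{opt}_{k-m}.$$

These removals pay for the spare centers near a separator. When there are too few spare centers to apply the proposition, the separator can avoid all of them.

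**Proposition 5.3.** *Let $|X|>2\cdot9^d$ and let $\mathcal L$ be a solution of finite cost. Some split satisfies*
$$\sum_{i=1}^2\mathrm{opt}(X_i,F\cup Z,k_i)\le\mathrm{opt}(X,F,k)+O(\delta)\,\mathrm{cost}(\mathcal L).$$

Applying this at every level of the recursion gives the main result.

**Theorem 5.4.** *For every fixed $d$, Algorithm 1 yields a partition into at most $k$ clusters of cost at most $(1+\varepsilon)\mathrm{OPT}$, in deterministic time*
$$\exp\big(O((\varepsilon^{-1}\log N)^{30d^2})\big).$$

The proofs are in Appendix C.

**Remark 5.5.** It follows that the APX-hardness of [7] cannot hold in any fixed dimension unless NP has quasi-polynomial algorithms.

## 6 Conclusion

KL quantization has a quasi-polynomial approximation scheme for every fixed input alphabet. Under ETH, it has no polynomial scheme for large fixed alphabets. This answers Q1 and separates the problem from $k$-means.

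The lower bound uses exponentially small probabilities and a large constant dimension. It does not exclude a PTAS for unit weights or for small alphabets such as $d=3$. The best exponent of $\log N$, which lies between $\Omega(d)$ and $O(d^2)$, also remains undetermined.

## A Proofs of Section 2

*Proof of Lemma 2.1.* Put $\eta=\varepsilon/12$. Let $\Gamma$ consist of $1$ and all numbers $u+j2^{-l}\in[0,1]$, where $u$ is an input coordinate and the integers $j,l$ satisfy $|j|\le2/\eta+1$ and $0\le l\le N^{O(1)}$. These rationals have polynomial length, which gives the separation claim.

Let $v$ be a coordinate of an optimal barycenter, at distance $\Delta$ from the nearest input coordinate. If $\Delta=0$, then $v\in\Gamma$. Otherwise $\Delta\ge2^{-N^{O(1)}}$, and some input coordinate is at least $v+\Delta$. Choosing $2^{-l}\in(\eta\Delta/2,\eta\Delta]$ gives $v'\in\Gamma\cap[v,v+\eta\Delta]$.

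For an input coordinate $u>v$, we have $u\ge v'$ and so $\phi(u,v')\le\phi(u,v)$. For $u<v$,
$$\phi(u,v')-\phi(u,v)\le\frac{(v'-v)(v'-u)}{v'}\le2\eta\frac{(v-u)^2}{v}\le4\eta\,\phi(u,v).$$
The last step uses $\phi(u,v)=\int_u^v(1-u/t)\,dt\ge(v-u)^2/(2v)$. Round every coordinate in this way. ∎

## B Proofs of Section 4

Write $\psi(\xi,u)=\phi(\xi^2,u^2)$. Then $\psi(\xi,u)\ge(\xi-u)^2$ and
$$\partial_u\psi=\frac{2(u-\xi)(u+\xi)}u,\qquad\partial_\xi\psi=4\xi\log\frac\xi u.\tag{5}$$
In both lemmas we may assume $D(x,c)<\infty$.

### B.1 Proof of Lemma 4.1

By (5), $\partial_u\psi\le4(u-\xi)_+$. Thus for $r\ge0$,
$$\psi(\xi,u+r)-\psi(\xi,u)\le4r|u-\xi|+2r^2\le\theta\,\psi(\xi,u)+6r^2/\theta.$$
Sum over the coordinates. ∎

### B.2 Proof of Lemma 4.2

It suffices to obtain error $O(\eta)(D(x,c)+s^2)$ and then rescale $\eta$. Call $c$ *near* if $\rho(c,y)\le bs/\eta$, and *far* otherwise.

*Near centers.* Divide the possible values of $u=\sqrt{c_a}$ into classes as follows.

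- The value $0$ forms one class.
- On $(0,\eta s]$, use intervals on which $\log(s/u)$ varies by a factor at most $1+\eta$.
- Above $\eta s$, use intervals on one side of $\sqrt{y_a}$ on which both $u$ and $s+|u-\sqrt{y_a}|$ vary by a factor at most $1+\eta$.

Nonzero values are at least $2^{-b/2}$, so $O(\eta^{-1}\log(b/\eta))=O(\eta^{-2})$ classes suffice. Keep one near center of $S$ for every combination of classes that occurs.

Let $u,u'$ belong to one class, and put $\xi=\sqrt{x_a}$. In the second case, $|\log(u/u')|\le\eta\log(s/u)$. Moreover,
$$2\xi^2\log(s/u)=\psi(\xi,u)-\psi(\xi,s)+s^2-u^2\le\psi(\xi,u)+s^2.$$
Hence $\psi(\xi,u')-\psi(\xi,u)\le\eta(\psi(\xi,u)+2s^2)$.

In the third case, put $\sigma=2s+\sqrt{D(x,c)}$. Since $x$ or $c$ lies in $Q$, we have $s+\rho(c,y)\le\sigma$. Thus $|u-u'|\le\eta\min(u,u',\sigma)$ and $|u-\xi|\le\sigma$. By (5),
$$|\partial_u\psi|\le4|u-\xi|+2(u-\xi)^2/u.$$
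Integrating from $u$ to $u'$ gives error $O(\eta\sigma^2)$.

*Far centers.* Here $x\in Q$. For $u\ge2^{-b/2}$ and $\xi\le1$, (5) gives $|\partial_\xi\psi|=O(b)|\xi-u|$, by treating $\xi\le2u$ and $\xi>2u$ separately. Set $D_0(c)=\sum_{a:c_a>0}\phi(y_a,c_a)$. Whenever $D(x,c)$ is finite,
$$|D(x,c)-D_0(c)|=O(bs\,\rho(y,c))=O(\eta)D(x,c),$$
because $D(x,c)\ge\rho(y,c)^2/4$. For a given $x$, finiteness depends only on the support of $c$. It therefore suffices to keep, for each of the $2^d$ supports, a far center minimizing $D_0$. ∎

### B.3 Proof of Theorem 4.4

There is $\varepsilon_1>0$ such that approximating minimum vertex cover in 4-regular graphs within $1+\varepsilon_1$ is NP-hard [6]. Under ETH, there is consequently $\gamma>0$ such that this cannot be done in time $\exp(O(\nu^\gamma))$ on graphs with $\nu$ vertices. Fix an integer $r$ and a 4-regular graph with $\nu$ large.

*Encoding incidence.* Let $q=\lceil(3\nu)^{1/r}\rceil$ and $h=14r$. Give all vertices and edges distinct names in $[q]^r$, and greedily color the edges properly with seven colors. The *code* of a name $s$ is $(s,(q+1)\mathbf1-s)\in[q]^{2r}$. Distinct codes are incomparable in the coordinatewise order.

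Define vectors in $[q]^h$ with one block per color. For a vertex $v$, a block of $\alpha(v)$ holds the code of the incident edge of that color, or the code of $v$ if there is none. For an edge $f$, the vector $\beta(f)$ holds the code of $f$ in the block of its color, and $q$ elsewhere. The vectors $\alpha(v)$ are distinct, and
$$v\in f\iff\alpha(v)\le\beta(f).\tag{6}$$

*The instance.* Put $K=\nu^2$, $T=K^{2q+2}$ and $k=2\nu$. Create the following points.

| Point | Weight $w$ | Mass $\mu=wx_0$ | Coordinate $a\in[h]$ |
|---|---|---|---|
| $H_v$ | $2^{TK^4}$ | $0$ | $2^{-K^{2\alpha_a(v)}}$ |
| $M_v$ | $2^{TK^2}$ | $1/(TK^4)$ | $2^{-K^{2\alpha_a(v)}}$ |
| $L_v$ | $2^T$ | $1/(TK^3)$ | $2^{-K^{2\alpha_a(v)}}$ |
| edge $f$ | $1$ | $1/(TK)$ | $K^{-2\beta_a(f)-1}$ |

Each of the coordinates $0,\dots,h$ is at most $1/K$. One more coordinate makes every point sum to one. The dimension is $14r+2$, and the input length satisfies
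$$\log N=O(\nu^{1/r}\log\nu).\tag{7}$$

*From a cover to a partition.* Let $C$ be a vertex cover. For $v\notin C$, form $\{H_v\}$ and $\{M_v,L_v\}$, using $M_v$ as the center of the latter. For $v\in C$, form $\{H_v,M_v\}$ with its barycenter, and a cluster containing $L_v$ with center $L_v$. Put each edge point in the cluster of $L_v$ for an endpoint $v\in C$.

Coordinate $0$ of $\{H_v,M_v\}$ costs
$$(TK^4)^{-1}\log\big(1+2^{TK^4-TK^2}\big)\le\log2.$$
Now use $\phi(u,u')\le u\log(1/u')+u'$ for $u\le1$. Serving $L_v$ from $M_v$ costs $O(1/K)$ on coordinate $0$. By (6), an edge point pays $O(1/K)$ on each of the coordinates $0,\dots,h$.

On the last coordinate, $\phi(u,u')\le2(u-u')^2$. This contributes at most $2\mu(M_v)$ for $\{H_v,M_v\}$, at most $2\mu(L_v)$ for $\{M_v,L_v\}$, and $O(1/K^2)$ per edge point. The total cost is therefore at most $|C|\log2+o(1)$.

*From a partition to a cover.* Consider a partition of cost at most $\nu$. No cluster contains points from the triples of two different vertices. By (1), such a cluster would cost at least $2^{T-K^{2q}}/16>\nu$.

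The total mass on coordinate $0$ is at most one. If a cluster contains a point of weight $W$, coordinate $0$ of its barycenter is therefore at most $1/W$. Since $\phi(u,u')\ge u\log(u/(3u'))$, a member of weight $w$ and mass $\mu>0$ pays at least
$$\mu\log\frac{\mu W}{3w}.\tag{8}$$

For $L_v$ in the cluster of $H_v$, this is at least $K/2>\nu$. The points $H_v,L_v$ thus occupy $2\nu$ different clusters, which exhausts the budget. Let $C$ be the set of vertices for which $M_v$ joins $H_v$. By (8), each contributes at least $(1-o(1))\log2$.

Again by (8), an edge point would pay at least $K/2$ in a cluster containing some $M_v$ or $H_v$. Each edge point $f$ therefore joins some $L_v$ with $v\in C$.

Suppose that $v\notin f$. By (6), some coordinate has $\alpha_a(v)\ge\beta_a(f)+1$. On this coordinate, the barycenter is at most
$$2^{-K^{2\alpha_a(v)}}+2\nu\,2^{-T}\le2\cdot2^{-K^{2\alpha_a(v)}}.$$
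Writing $\beta=\beta_a(f)$, the edge point pays at least
$$K^{-2\beta-1}\big(K^{2\beta+2}\log2-\log(6K^{2\beta+1})\big)\ge K/2.$$
This is impossible, so $C$ is a vertex cover.

*Running time.* Take $\varepsilon_0=\min(\varepsilon_1/2,1/4)$. For large $\nu$, a $(1+\varepsilon_0)$-approximate partition costs less than $\nu$ and yields a $(1+\varepsilon_1)$-approximate cover. If $r\ge2/\gamma$, then by (7) an algorithm running in time $\exp((\log N)^{\gamma r/2})$ would find this cover in time $\exp(O(\nu^\gamma))$. Finally, take $r=\lfloor(d-2)/14\rfloor$ and pad with zero coordinates. ∎

## C Proofs of Section 5

### C.1 Proof of Lemma 5.1

For the first claim, let $o(x)=o(e)$ with $e\in E$. If $r_e\le2r_x$, then $\rho(x,e)\le3r_x$ and (3) applies. Otherwise $e(x)\in E$ and (4) applies.

For the second claim, the closure rule supplies a chain with $r_{e_h}\le r_{x_h}<r_{e_{h-1}}/2$. By (4), every link satisfies
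$$\rho(o(x),o(e(x)))\le35r_x.\tag{9}$$
Summing the geometric series along the chain proves the bound. ∎

### C.2 Proof of Proposition 5.2

We may assume $\mathrm{opt}_{k-m}<\infty$. Let $\mathcal O$ be optimal for budget $k$, padded to exactly $k$ distinct centers, and let $\mathcal L$ be optimal for budget $k-m$. Then $\Theta\le2\,\mathrm{opt}_{k-m}$, and $\mathcal O$ has at least $m$ spare centers. We choose $m_0>1/\delta$.

*Step 1: a cheap region.* For $j=1,2,\dots$, take a smallest ball $B(y_j,s_j)$ that is centered at a remaining spare center of $\mathcal O$ and contains at least $\delta m$ of them. Call these centers $Y_j$. Then remove from consideration all spare centers in $B(y_j,3s_j)$.

We have $s_j>0$, and the larger ball is covered by $7^d$ boxes of diameter less than $s_j$. By minimality, each step removes at most $7^d\delta m$ centers. We can therefore perform $J=\lceil7^{-d}/(2\delta)\rceil$ steps. The regions
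$$R_j=B(y_j,2s_j)\setminus\bigcup_{i<j}B(y_i,2s_i)$$
are disjoint. Fix $j$ with $\sum_{x\in X\cap R_j}w_xt_x=O(\delta\Theta)$.

*Step 2: additional centers.* For each $i\le j$, put the following in a set $A$:

- the representatives of $\mathcal O$ and those of $G$ for $B(y_i,4s_i)$, with $\eta=\delta$;
- every $g_e$ with $r_e\ge s_i/200$ and $o(e)\in B(y_i,3s_i)$.

By (2), there are $O(1)$ centers of the second kind for each $i$. Thus $|A|=O(\delta^{-2d-1})$, which is at most $\delta m/2$ for a suitable $m_0$.

A link $x\in R_j$ is eligible unless one of these conditions holds:

(a) $r_x\ge s_j/200$;

(b) for some $i<j$, both $r_x\ge s_i/200$ and $o(e(x))\in B(y_i,3s_i)$.

In either case, $A$ serves $x$ at cost $O(t_x)$. In case (a), use the representative of $g_{e(x)}$, since $x\in B(y_j,4s_j)$. In case (b), either $g_{e(x)}\in A$, or $r_{e(x)}<s_i/200$. In the latter event $g_{e(x)}\in B(y_i,4s_i)$, and we again use its representative.

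*Step 3: replacement.* Let $E$ be the closure of
$$\{e(x):x\text{ eligible},\ o(x)\in Y_j\}.$$
Close the centers in $Y_j\cup o(E)$. Open $A$ and all $g_e$ with $e\in E$. The new solution has at most $k-|Y_j|+|A|\le k-\delta m/2$ centers.

We claim that every closed center lies in $B(y_j,3s_j/2)$ and outside $B(y_i,5s_i/2)$ for all $i<j$. This holds for $Y_j$ by construction.

For $e\in E$, take the chain from Lemma 5.1 and write $e_0=e(x_0)$, where $x_0$ is eligible and $o(x_0)\in Y_j$. That lemma and (9) give
$$\rho(o(x_h),o(e))\le70r_{x_h}\quad\text{for all }h.$$
Since $r_{x_0}<s_j/200$, the first part of the claim follows.

If $o(e)\in B(y_i,3s_i)$ for some $i<j$, let $h$ be the first index for which $o(e_h)$ is in this ball. Then $o(x_h)$ is outside it, and eligibility gives $r_{x_h}<s_i/200$. Hence $\rho(o(e),y_i)>5s_i/2$, proving the claim.

*Step 4: cost.* Only points whose center was closed need reassignment. Such a point in $R_j$ is served at cost $O(t_x)$. We use $F$ if it is not a link, $A$ if it is an ineligible link, and an opened envelope otherwise.

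For such a point outside $R_j$, Step 3 gives an $i\le j$ with $r_x\ge s_i/2$ and with $x$ or $o(x)$ in $B(y_i,4s_i)$. A representative in $A$ then serves it at cost $D(x,o(x))+O(\delta t_x)$. The total increase is $O(\delta\Theta)$. ∎

### C.3 Proof of Proposition 5.3

*Step 1: reserving centers.* Put $V=\mathrm{cost}(\mathcal L)$. Let $m\in\{0,\dots,k\}$ be largest with $\mathrm{opt}_{k-m}\le3C_1V$. Take $\mathcal O$ optimal for budget $k$ if $m<m_0$, and for budget $k-\lceil\delta m/2\rceil$ otherwise. By Proposition 5.2,
$$\mathrm{cost}(\mathcal O)\le\mathrm{opt}_k+O(\delta V)\le2V.$$

Form the groups for $\mathcal O,\mathcal L$. Then $\Theta\le3V$ and $\mathrm{cost}(G)\le3C_1V$. By the choice of $m$, there are at least $k-m$ leaders. Hence $\mathcal L$ has at most $m$ spare centers.

*Step 2: a cheap shell.* Let $B(y,s)$ be a smallest ball centered in $X$ that contains at least $9^{-d}|X|/2$ points. Then $s>0$. The ball $Q=B(y,4s)$ is covered by $9^d$ boxes of diameter less than $s$, so it contains at most $|X|/2$ points.

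For a sufficiently large constant $C_2$, set
$$P=12C_2m_0/\delta^2,\qquad\tau=s/P,\qquad\Sigma=\{z:|\rho(z,y)-R|\le C_2\tau/\delta\},$$
with $R$ uniform in $[2s,3s]$. Then $\Sigma\subseteq Q\setminus B(y,s)$, and any fixed vector lies in $\Sigma$ with probability at most $\delta/(6m_0)$.

By Markov's inequality, we can fix $R$ so that
$$\sum_{x\in X\cap\Sigma}w_xt_x\le\delta\Theta\tag{10}$$
and $\Sigma$ contains at most $\lfloor\delta m/(2m_0)\rfloor$ spare centers of $\mathcal L$. This number is zero if $m<m_0$. In both cases it is at most $k-|\mathcal O|$.

*Step 3: adjusting the boundary.* Let $Z_0$ be the representatives of $\mathcal O$ for $Q$, with $\eta=\delta/P^2$. For each leader, put
$$B_e=B(\ell(e),\min(r_e,41\tau)).$$
Call $e$ *protected* if $o(e)\in Z_0$, or if $r_e>41\tau$ and $\ell(e)\in Q$. By (2) and Lemma 4.2, both $|Z_0|$ and the number of protected leaders are
$$O\big((P^2/\delta)^{2d}+P^d\big)=O(\delta^{-8d^2-18d}),$$
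which is at most $\zeta-1$.

Every connected component of a union of balls $B_e$ of radius at most $r$ has diameter at most $4r$. To see this, induct upward over the scales, starting with the balls of radius zero. Components formed by balls of radius at most $r/4$ have diameter at most $r$. By (2), two balls with radii in $(r/4,r]$ have centers more than $7r$ apart. They neither meet nor touch a common smaller component. Each component therefore contains at most one of them and has diameter at most $2r+2r$.

Take the union of the protected balls. Let $U$ consist of $B(y,R)$ and all components of this union that meet $B(y,R)$. Then
$$B(y,R)\subseteq U\subseteq B(y,R+164\tau).$$
Use $U$ and $\tau$ to define $X_1,X_2$. Since $X\cap B(y,s)\subseteq X_1\subseteq Q$, both parts are large enough.

Call $U$ and its complement the two *sides*. A leader is *cut* if $B_e$ meets both sides. No protected leader is cut. A cut leader has $\ell(e)\in Q$, and therefore $r_e\le41\tau$.

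*Step 4: distributing the centers.* Declare all links with $r_x\le\tau$ eligible. An eligible link is *crossing* if $B(x,40r_x)$ meets both sides. Let $E_0$ consist of the leaders $e$ with $\ell(e)=\ell(x)$ for some crossing link $x$. For every such pair,
$$e\text{ is cut}\quad\text{or}\quad r_e<41r_x,\tag{11}$$
because $r_e\ge41r_x$ implies $B(x,40r_x)\subseteq B_e$.

Let $E$ be the closure of $E_0$. By (11) and Lemma 5.1, every $e\in E$ satisfies
$$r_e\le41\tau,\qquad|\rho(o(e),y)-R|=O(\tau),\tag{12}$$
with a constant independent of $C_2$. Modify $\mathcal O$ as follows.

- For $e\in E$, replace $o(e)$ by $\ell(e)$ if $e$ is cut, and by $g_e$ otherwise. Assign the replacement to the side containing $\ell(e)$.
- Assign each unchanged center to the side containing it.
- Add the spare centers of $\mathcal L$ in $\Sigma$, each to the side containing it.
- Move the centers of $Z_0$, or their replacements, to the shared set $Z$.

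By Step 2, the total number of centers is at most $k$. Let $k_1,k_2$ be the numbers remaining on the two sides. This defines a split.

*Step 5: cost.* We show that each $x\in\Sigma$ can be served at cost $O(t_x)$, and each $x\notin\Sigma$ at cost $D(x,o(x))+O(\delta t_x)$. Together with (10) and Step 1, this proves the proposition. Points with $o(x)\in F$ keep their center, so assume $o(x)\notin F$.

**Case $r_x>\tau$.** If neither $x$ nor $o(x)$ lies in $Q$, then $o(x)$ is unchanged and available to $x$. Otherwise, some $z\in Z_0$ satisfies
$$D(x,z)\le D(x,o(x))+\frac{\delta}{P^2}(t_x+16s^2)\le D(x,o(x))+17\delta t_x.$$
This suffices if $z$ is unchanged.

If $z$ was replaced, its leader is protected. The replacement is therefore an envelope $g\ge z$ with $\rho(g,z)=O(\tau)$. For $x\in\Sigma$, apply Lemma 4.1 with $\theta=1$. For $x\notin\Sigma$, (12) gives $\rho(x,z)\ge\tau/\delta$, so $\tau^2=O(\delta^2t_x)$. Apply Lemma 4.1 with $\theta=\delta$.

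**Case $r_x\le\tau$ and $x\notin\Sigma$.** By (12), $o(x)$ is unchanged. It lies on the side of $\pi(x)$ and is thus available to $x$.

**Case $r_x\le\tau$ and $x\in\Sigma$.** Here $\pi(x)=\ell(x)$. If $x$ is not a link, use $\ell(x)\in F$.

Suppose that $x$ is a crossing link. If $\ell(x)$ is spare, it lies in $\Sigma$ and was added on the correct side. Otherwise $\ell(x)=\ell(e)$ for some $e\in E_0$. If $e$ is cut, $\ell(x)$ itself is available. If not, $g_e$ is available and costs $O(t_x)$ by (3) and (11).

Finally, suppose that $x$ is a link that is not crossing. The whole ball $B(x,40r_x)$ lies on its side, so $o(x)$ is available if unchanged. Otherwise Lemma 5.1 gives $e\in E$ with $D(x,g_e)=O(t_x)$ and $B_e\subseteq B(x,37r_x)$. This leader is not cut, and its envelope is available to $x$. ∎

### C.4 Proof of Theorem 5.4

Splits are balanced, so the recursion has depth $O(\log n)$. Suppose that all calls made by a given subproblem return $\alpha$-approximations, with $\alpha\le2$. By Proposition 5.3, one iteration changes the current cost $V$ to at most
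$$\alpha\big(\mathrm{opt}_k+O(\delta)V\big).$$

By (1) and Lemma 2.1, every finite positive cost lies between $2^{-N^{O(1)}}$ and $2^{N^{O(1)}}$. The initial cost is finite. Polynomially many iterations therefore give cost at most $\alpha(1+O(\delta))\mathrm{opt}_k$, including when $\mathrm{opt}_k=0$.

The algorithm can evaluate $D$ to relative accuracy $\delta$ in polynomial time. This changes each bound by a factor $1+O(\delta)$, because the proofs do not require $\ell(x)$ to be an exact minimizer. Comparisons of $\rho$-distances involve a constant number of square roots and can be made exactly in polynomial time.

By induction, the ratio at the root is $(1+O(\delta))^{O(\log n)}\le1+\varepsilon/3$ for sufficiently small $c_d$. With Lemma 2.1, the returned centers cost at most $(1+\varepsilon)\mathrm{OPT}$. Passing to the barycenters of the induced clusters cannot increase this cost.

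Each call makes $N^{O(\zeta)}$ recursive calls. The total time is $\exp(O(\zeta\log^2N))$, which is within the stated bound. ∎
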